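# Solving Non-rectangular Kernel-Robust MDPs: A Complete Classification of $L_p$ Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupling the uncertainty of a robust Markov decision process (RMDP) across states reduces conservatism, but rules out dynamic programming. A coupled $L_p$ ball of rewards is nevertheless tractable, and the same question for transition kernels has remained open. We answer it for every $p$, under the customary assumption that the ball consists of valid kernels. Unless P = NP, policy evaluation is tractable exactly for $p\in[1,2]\cup\{\infty\}$, and planning exactly for $p\in(1,2]\cup\{\infty\}$. For $1<p\le2$, once the number of states exceeds an explicit constant, strong duality holds and a stationary policy is optimal among all history-dependent ones. Robust policy gradient then converges globally, and a new algorithm plans in time polynomial in the input length and $\log(1/\epsilon)$. For $2<p<\infty$, the robust return and its gradient are NP-hard to estimate. For $p=1$, evaluation is easy but optimizing a stationary policy is NP-hard.

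## 1 Introduction

A robust MDP seeks the policy with the best worst-case return over a set of models (Iyengar 2005; Nilim and El Ghaoui 2005). The classical theory requires this set to be rectangular, so that the adversary may do its worst in all states at once. A single budget shared by all states is less conservative. For general coupled sets, however, even evaluating a policy is NP-hard (Wiesemann, Kuhn, and Rustem 2013).

Gadot et al. (2024) showed that coupling is harmless when the *reward* lies in an $L_p$ ball. Stationary policies suffice, strong duality holds, the worst reward is a function of the visitation frequency, and policy gradient converges. They asked whether analogous results hold for coupled *kernel* uncertainty, and whether the robust policy gradient can then be estimated efficiently. Their arguments rely on the return being linear in the reward. As a function of the kernel, it is neither convex nor concave.

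In this work, we settle these questions for $L_p$ balls. The answer is not monotone in $p$ (Table 1). We view a kernel perturbation as a reward perturbation whose budget depends on the value function it produces. This feedback has gain at most $S^{-1/p}$, where $S$ is the number of states, whatever the discount factor. For $1<p\le 2$, the curvature of the norm outweighs the feedback. For the other finite $p$, the feedback can encode NP-hard problems.

| Exponent | Policy evaluation | Planning |
|---|---|---|
| $p=1$ | tractable (Kumar et al. 2025b) | **NP-hard** |
| $1<p\le2$ | **tractable** | **tractable** |
| $2<p<\infty$ | **NP-hard** | **NP-hard** |
| $p=\infty$ (rectangular) | tractable | tractable |

*Table 1: Coupled $L_p$ kernel uncertainty. Bold entries are proved here.*

**Contributions.** (1) For $1<p\le2$, we establish a unique worst kernel, a stationary saddle point and global convergence of policy gradient. (2) We give a planning algorithm whose linear rate is independent of the horizon. (3) We prove hardness for all other finite $p$, and show that one convex program is still optimal up to a factor $1-6S^{-1/p}$ in the radius. (4) We show that the validity assumption cannot be dropped. All proofs are in the appendix.

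## 2 Related Work

The closest work is that of Kumar et al. (2025a,b), who introduced the model studied here. They showed that the worst perturbation has rank one, and reduced evaluation to a matrix-norm problem. They solved that problem in polynomial time for $p=1$ and heuristically for $p=2$, and proposed $L_p$ balls as a class that escapes NP-hardness. Lemma 2(i) restates their rank-one reduction. Our results determine for which $p$ their proposal holds.

For policy optimization, Kumar et al. (2025a) invoke a convergence theorem for general uncertainty sets, which Kitamura et al. (2026) have since refuted. The latter also prove hardness for finite sets. They show that uniqueness of the worst kernel, or of its Q-function, restores convergence, and ask which non-rectangular sets have a unique worst kernel.

For general convex sets, the evaluation methods of Li, Kuhn, and Sutter (2023) take exponential time or incur a non-rectangularity error. For polytopes, optimal policies may need infinite memory, and the threshold problem is undecidable (Suilen and Pérez 2026). Coupled sets that admit dynamic programming are equivalent to rectangular ones (Grand-Clément, Si, and Wang 2024). Rectangular $L_p$ sets are studied by Derman, Geist, and Mannor (2021), Kumar et al. (2023) and Asadi et al. (2026).

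We borrow several ideas. That curvature can absorb a small nonlinearity is the principle of Polyak (2001). Our algorithm is a convex–concave procedure (Yuille and Rangarajan 2003), a method that generally has only local guarantees. Our reductions use two devices from the hardness of matrix norms: writing Max-Cut as a bilinear form (Rohn 2000), and detecting sign vectors by comparing norms (Steinberg 2005; Hendrickx and Olshevsky 2010).

## 3 Preliminaries

### Notations

The exponent $p\in[1,\infty]$ is fixed, and is rational or infinite. Its conjugate is $q$. Norms of arrays are entrywise, $x_+$ is the positive part, and $\mathrm{sp}(x)=\max x-\min x$. We set
$$\mathcal K=\{k:\langle k,\mathbf 1\rangle=0,\ \|k\|_p\le1\},\qquad \sigma(v)=\min_{\omega\in\mathbb R}\|v-\omega\mathbf 1\|_q=\max_{k\in\mathcal K}\langle k,v\rangle .$$
We write $k(v)$ for a maximizer. It is unique when $1<p<\infty$ and $\sigma(v)>0$.

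### Markov Decision Processes

An MDP has $S\ge2$ states, $A$ actions, rewards $|R(s,a)|\le1$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu>0$. Let $\Pi$ be the set of stationary randomized policies. Under kernel $P$, a policy $\pi$ has value $v^\pi_P$, Q-function $Q^\pi_P$, occupation measure $d^\pi_P$ of mass $1/(1-\gamma)$, and return $\rho^\pi_P=\langle\mu,v_P^\pi\rangle=\langle d^\pi_P,R\rangle$.

Fix a nominal kernel $P_0$. Let $V^\pi(u)$ and $V^*(u)$ be the value of $\pi$ and the optimal value under $P_0$ with reward $R-u$. Put $v_0^\pi=V^\pi(0)$ and $v_0=V^*(0)$, and define the Bellman residual
$$B(v)(s,a)=R(s,a)+\gamma\langle P_0(\cdot|s,a),v\rangle-v(s).$$
Then $v=V^\pi(u)$ if and only if $B(v)-u$ has $\pi$-average zero in each state. Likewise, $v=V^*(u)$ if and only if its maximum over actions is zero in each state.

### Kernel-Robust MDPs

For $\beta>0$, the adversary picks one kernel, for the whole trajectory, from
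$$\mathcal P=\mathcal P(\beta)=\{P_0+\Delta:\ \Delta\mathbf 1=0,\ \|\Delta\|_p\le\beta\}.$$
As in Kumar et al. (2023, 2025a), we assume that the ball is **valid**: all its elements are nonnegative. Only Theorem 12 drops this assumption. Define
$$\rho^\pi_{\mathcal P}=\min_{P\in\mathcal P}\rho^\pi_P,\qquad \rho^*=\max_{\pi\in\Pi}\rho^\pi_{\mathcal P},\qquad \bar\rho=\min_{P\in\mathcal P}\max_{\pi\in\Pi}\rho^\pi_P .$$
No history-dependent policy has robust return above $\bar\rho$. A *robust policy gradient* at $\pi$ is a convex combination of the vectors $(d^\pi_P(s)Q^\pi_P(s,a))_{s,a}$ over worst kernels $P$.

*Evaluation* asks for $\rho^\pi_{\mathcal P}$ within $\epsilon$. *Planning* asks for an $\epsilon$-optimal $\pi\in\Pi$ and for $\rho^*$ within $\epsilon$. All inputs are rational. A problem is *tractable* if it can be solved in time polynomial in the input length, $1/(1-\gamma)$ and $1/\epsilon$. Throughout,
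$$\eta=\gamma\beta,\qquad \kappa=S^{-1/p}.$$

## 4 Analyzing Kernel-Robust MDPs

Our main result is the following.

**Theorem 1 (Classification).** *Assume $\mathrm P\ne\mathrm{NP}$. Evaluation is tractable if and only if $p\in[1,2]\cup\{\infty\}$. Planning is tractable if and only if $p\in(1,2]\cup\{\infty\}$.*

We begin by eliminating the kernel from the problem.

**Lemma 2 (Reduction to rewards).** *(i) For every $\pi\in\Pi$,*
$$\rho^\pi_{\mathcal P}=\rho^\pi_{P_0}-\max\big\{\langle d^\pi_{P_0},u\rangle:\ \|u\|_p\le\eta\,\sigma(V^\pi(u))\big\}.\tag{1}$$
*(ii) We have*
$$\bar\rho=\min\big\{\langle\mu,v\rangle:\ \|B(v)_+\|_p\le\eta\,\sigma(v)\big\},\tag{2}$$
*and every minimizer satisfies $v=V^*(B(v)_+)$.*

With a constant on the right of the constraints, these are the reward-robust problems of Gadot et al. (2024). Here the right side is convex in the variable, so neither program is visibly convex. Validity limits how fast that side can change.

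**Lemma 3 (Small gain).** *For $V=V^\pi$ or $V=V^*$, and all $u,u'$,*
$$\eta\,\sigma(V(u)-V(u'))\le\kappa\|u-u'\|_p .$$

It follows that kernel robustness is close to frequency regularization, weighted by the spread of the value function.

**Corollary 4 (Robust return).** *For $p<\infty$, let $\Omega=\eta\,\sigma(v_0^\pi)\|d^\pi_{P_0}\|_q$. Then*
$$\frac{\Omega}{1+\kappa}\le\rho^\pi_{P_0}-\rho^\pi_{\mathcal P}\le\frac{\Omega}{1-\kappa}.$$

Our exact results hold under the condition
$$1<p\le2\quad\text{and}\quad(p-1)^2S^{2/p}>p.\tag{$\star$}$$
It reads $S\ge3$ for $p=2$, $S\ge4$ for $p=1.5$, and $S\ge14$ for $p=1.1$. The finitely many smaller values of $S$ are treated separately in the proof of Theorem 1.

### Worst Kernel and Policy Evaluation

**Theorem 5 (Worst-case kernel).** *Assume $(\star)$. Then (1) is a convex program with a unique solution, and all worst kernels of $\pi$ have the same Q-function. If $v_0^\pi$ is constant, every kernel in $\mathcal P$ is worst. Otherwise the worst kernel $P$ is unique, and*
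$$P(\cdot|s,a)=P_0(\cdot|s,a)-\beta\left(\frac{d_P^\pi(s,a)}{\|d_P^\pi\|_q}\right)^{q-1}k(v^\pi_P).$$
*The robust return and a robust policy gradient can be computed within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.*

### Duality

Under coupling, an agent could try to learn where the adversary has spent its budget and then avoid those states. The next theorem shows that this gains nothing in the worst case.

**Theorem 6 (Stationary saddle point).** *Assume $(\star)$. Then $\rho^*=\bar\rho$, so a stationary policy is optimal among all history-dependent policies. If $v_0$ is constant, any nominally optimal $\pi\in\Pi$ is optimal. Otherwise, if $v^*$ minimizes (2), an optimal policy is*
$$\pi^*(a|s)\propto B(v^*)_+(s,a)^{p-1}.$$

## 5 Kernel-Robust Policy Optimization

Kitamura et al. (2026, Corollary 4.4) prove the following. Suppose that $\mu>0$ and that, for each policy, all worst kernels share one Q-function. Then projected robust policy gradient, run for $T$ steps of size $T^{-1/2}$ with rewards rescaled to $[0,1]$, visits an $\epsilon$-optimal policy for some $T=\mathrm{poly}(S,A,\frac1{1-\gamma},\frac1{\min\mu})\,\epsilon^{-4}$. Theorem 5 verifies their hypothesis.

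**Corollary 7 (Policy gradient).** *Under $(\star)$, projected robust policy gradient finds a globally $\epsilon$-optimal policy within this number of steps.*

A much faster method comes from freezing the direction in (2). For $k\in\mathcal K$, consider the convex program
$$\min\big\{\langle\mu,v\rangle:\ \|B(v)_+\|_p\le\eta\langle k,v\rangle\big\}.\tag{$C_k$}$$

> **Algorithm 1: Direction Iteration**
> 1. Set $w_0=v_0$. If $v_0$ is constant, return a nominally optimal policy.
> 2. For $t=0,\dots,T-1$, let $w_{t+1}$ solve $(C_k)$ with $k=k(w_t)$.
> 3. Return $\pi(a|s)\propto B(w_T)_+(s,a)^{p-1}$ and $\langle\mu,w_T\rangle$.

### Global Convergence

**Theorem 8 (Convergence).** *Assume $(\star)$ and $\sigma(v_0)>0$, and let $v^*$ minimize (2). Then*
$$\sigma(w_{t+1}-v^*)\le\theta\,\sigma(w_t-v^*),\qquad \theta=\big((p-1)^2S^{2/p}-(p-1)\big)^{-1/2}<1 .$$
*Planning takes a number of bit operations polynomial in the input length and $\log(1/\epsilon)$.*

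For $p=2$, each step is a second-order cone program and $\theta=1/\sqrt{S-1}$, for every discount factor.

### Other Exponents

The first step of the algorithm has a guarantee even without curvature.

**Theorem 9 (One convex program).** *Let $p<\infty$, $\kappa<1/6$ and $\sigma(v_0)>0$. Let $\pi$ be the policy given by the multipliers of $(C_{k(v_0)})$, as in Lemma 14. Then the robust return of $\pi$ at radius $(1-6\kappa)\beta$ is at least that of every history-dependent policy at radius $\beta$.*

For comparison, the $(s,a)$-rectangular hull of $\mathcal P(\beta)$ contains kernels at distance $(SA)^{1/p}\beta$ from $P_0$.

**Remark.** Suppose that only the transitions into a fixed set of $m\ge2$ states are uncertain. Lemma 2 through Theorem 9 then hold with the same proofs, with $\sigma$ computed on that set and $m$ replacing $S$ in $\kappa$, $\theta$ and $(\star)$. This covers large sparse MDPs with a radius independent of $S$.

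## 6 Hardness

The next two theorems hold for $\gamma=1/2$ and an accuracy $\epsilon$ that is inverse polynomial in $S$.

**Theorem 10 ($2<p<\infty$).** *Evaluation is NP-hard with a single action, and hence so is planning. Estimating a robust policy gradient is NP-hard with three actions.*

Here $q<2$. Moving tied state values apart by $t$ raises the adversary's budget by order $t^q$, at a cost of order $t^2$. The best way to break the ties is a combinatorial problem.

**Theorem 11 ($p=1$).** *With two actions, it is NP-hard to approximate $\rho^*$, and NP-hard to find an $\epsilon$-optimal stationary policy.*

Finally, the guarantees of Theorems 5 and 8 need validity.

**Theorem 12 (Truncated balls).** *Let $1<p\le2$, drop validity, and intersect $\mathcal P$ with the nonnegative kernels. Unless $\mathrm P=\mathrm{NP}$, evaluation cannot be done in time polynomial in the input length and $\log(1/\epsilon)$, even with one action and $\gamma=1/2$.*

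## 7 Conclusion And Discussion

We have determined for which $p$ a coupled $L_p$ ball of kernels is tractable. Under $(\star)$, the main conclusions of the reward-robust theory carry over: stationarity, duality, a frequency-shaped adversary and global convergence. They follow from the curvature of the ball, and require no rectangularity.

The results have limits. Validity forces $\beta\le2^{1/p}/S$. Our hardness results concern fine accuracy, and Corollary 4 and Theorem 9 show that coarse answers are easy. For $p=1$ we do not treat history-dependent planning. For $p>2$ we do not exclude finding a near-optimal policy without knowing its value. Approximation algorithms for truncated balls of large radius are a natural next question.

## References

- Asadi, A.; Chatterjee, K.; Montaseri, A.; and Shafiee, A. 2026. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.
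- Ball, K.; Carlen, E.; and Lieb, E. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Derman, E.; Geist, M.; and Mannor, S. 2021. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*.
- Gadot, U.; Derman, E.; Kumar, N.; Elfatihi, M.; Levy, K.; and Mannor, S. 2024. Solving non-rectangular reward-robust MDPs via frequency regularization. *AAAI*. arXiv:2309.01107.
- Garey, M.; Johnson, D.; and Stockmeyer, L. 1976. Some simplified NP-complete graph problems. *Theor. Comput. Sci.* 1.
- Grand-Clément, J.; Si, N.; and Wang, S. 2024. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.
- Grötschel, M.; Lovász, L.; and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Hendrickx, J.; and Olshevsky, A. 2010. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. *SIAM J. Matrix Anal. Appl.* 31.
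- Iyengar, G. 2005. Robust dynamic programming. *Math. Oper. Res.* 30.
- Kitamura, T.; Ghosh, A.; Ayoub, A.; Chu, T.; and Szepesvári, C. 2026. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177.
- Kumar, N.; Derman, E.; Geist, M.; Levy, K.; and Mannor, S. 2023. Policy gradient for rectangular robust Markov decision processes. *NeurIPS*.
- Kumar, N.; Gupta, A.; Elfatihi, M.; Ramponi, G.; Levy, K.; and Mannor, S. 2025a. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432.
- Kumar, N.; Gupta, A.; Elfatihi, M.; Ramponi, G.; Levy, K.; and Mannor, S. 2025b. Non-rectangular robust MDPs with normed uncertainty sets. *NeurIPS*.
- Li, M.; Kuhn, D.; and Sutter, T. 2023. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. arXiv:2305.19004.
- Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
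- Polyak, B. 2001. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Anal.* 9.
- Rohn, J. 2000. Computing the norm $\|A\|_{\infty,1}$ is NP-hard. *Linear Multilinear Algebra* 47.
- Schaefer, T. 1978. The complexity of satisfiability problems. *STOC*.
- Steinberg, D. 2005. *Computation of Matrix Norms with Applications to Robust Optimization*. Thesis, Technion.
- Suilen, M.; and Pérez, G. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.
- Wiesemann, W.; Kuhn, D.; and Rustem, B. 2013. Robust Markov decision processes. *Math. Oper. Res.* 38.
- Yuille, A.; and Rangarajan, A. 2003. The concave-convex procedure. *Neural Comput.* 15.

# Appendix

The proofs use the helper results of Appendix D, which rely only on Lemmas 2 and 3.

In complexity arguments, $C$ denotes any quantity at most exponential in a polynomial of the input length. The vectors $v_0$ and $v_0^\pi$ are rational of polynomial length, so $\sigma(v_0)$ and $\sigma(v_0^\pi)$ are either zero or at least $1/C$.

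We use the ellipsoid method in the following form (Grötschel, Lovász, and Schrijver 1988, Theorem 4.3.13). Consider a linear objective and a convex constraint function that is $C$-Lipschitz on a box of radius $C$ containing an optimum. Suppose the function can be evaluated to any precision in polynomial time, and a point with slack $1/C$ is known. Then a feasible $\xi$-optimal point can be found in time polynomial in the input length and $\log(1/\xi)$. Exact feasibility is obtained by mixing with the known point.

## A Proofs from Sec. 4: Analyzing Kernel-Robust MDPs

### Proof of Lemma 2

For every $v$,
$$\{\gamma\Delta v:\ P_0+\Delta\in\mathcal P\}=\{u:\|u\|_p\le\eta\sigma(v)\}.\tag{3}$$
Indeed, each row satisfies $|\langle\Delta_{sa},v\rangle|\le\|\Delta_{sa}\|_p\,\sigma(v)$. Conversely, take $\Delta=u\,k(v)^\top/(\gamma\sigma(v))$, or $\Delta=0$ if $\sigma(v)=0$.

(i) For $P=P_0+\Delta$ we have $v^\pi_P=V^\pi(u)$ with $u=-\gamma\Delta v_P^\pi$, and this $u$ is feasible by (3). Conversely, let $u$ be feasible and $v=V^\pi(u)$. By (3), some $\Delta$ has $\gamma\Delta v=-u$, and then $v=v^\pi_P$. Finally, $\langle\mu,V^\pi(u)\rangle=\rho^\pi_{P_0}-\langle d^\pi_{P_0},u\rangle$.

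(ii) The optimal value $v$ of a kernel $P\in\mathcal P$ satisfies $B(v)\le-\gamma\Delta v$, so it is feasible. Conversely, for feasible $v$, choose $\Delta$ with $\gamma\Delta v=-B(v)_+$. Then $R(s,a)+\gamma\langle P(\cdot|s,a),v\rangle\le v(s)$ for all $(s,a)$, so $v$ dominates the optimal value of $P$. This proves (2).

Since $\mu>0$, a minimizer $v$ equals that optimal value, which means $v=V^*(B(v)_+)$. The argument also shows that every feasible point satisfies $v\ge-\mathbf 1/(1-\gamma)$. ∎

### Proof of Lemma 3

Perturbing two entries of one row by $\pm2^{-1/p}\beta$ shows that every entry of $P_0$ is at least $2^{-1/p}\beta$. All rows thus share a uniform component of mass $\delta=2^{-1/p}\beta S$, and $\mathrm{sp}(P_0z)\le(1-\delta)\,\mathrm{sp}(z)$ for every $z$.

Let $z=V(u)-V(u')$. For both choices of $V$, $z(s)$ lies between the minimum and the maximum over $a$ of $(u'-u+\gamma P_0z)(s,a)$. Hence $\mathrm{sp}(z)\le\mathrm{sp}(u-u')+\gamma(1-\delta)\,\mathrm{sp}(z)$, and so
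$$\gamma\delta\,\mathrm{sp}(z)\le\mathrm{sp}(u-u')\le2^{1/q}\|u-u'\|_p .$$
Since $\sigma(z)\le S^{1/q}\mathrm{sp}(z)/2$, we get
$$\eta\sigma(z)\le2^{1/p+1/q-1}S^{1/q-1}\|u-u'\|_p=\kappa\|u-u'\|_p.\qquad∎$$

### Proof of Corollary 4

By Lemma 3, $|\eta\sigma(V^\pi(u))-\eta\sigma(v_0^\pi)|\le\kappa\|u\|_p$. The feasible set of (1) therefore lies between the $L_p$ balls of radii $\eta\sigma(v^\pi_0)/(1\pm\kappa)$. Maximize $\langle d^\pi_{P_0},u\rangle$ over these two balls. ∎

### Proof of Theorem 5

*Convexity.* Condition $(\star)$ gives $\kappa<p-1$, so
$$\nu:=(p-1)-(q-1)\kappa^2>0.$$
Let $f(u)=\|u\|_p^2-\eta^2\sigma(V^\pi(u))^2$. As $V^\pi$ is affine, Lemmas 13 and 3 give
$$\tfrac12\big(f(u+h)+f(u-h)\big)\ge f(u)+\nu\|h\|_p^2 .\tag{4}$$
Thus $f$ is strongly convex, and $\{f\le0\}$ is compact and convex. A nonzero linear function attains its maximum on this set only where $f=0$. By (4), the midpoint of two distinct maximizers would have $f<0$. So the maximizer $u$ is unique.

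*The kernel.* Put $v=V^\pi(u)$. By the proof of Lemma 2, every worst kernel has $v^\pi_P=v$ and $\gamma\Delta v=-u$. Its Q-function is therefore $R-u+\gamma P_0v$. If $v_0^\pi$ is constant, then $\Delta v_0^\pi=0$ for every $\Delta$, so all kernels give the same value.

Otherwise $\sigma(v)\ge\sigma(v_0^\pi)/(1+\kappa)>0$ by Lemma 3, and
$$\eta\sigma(v)=\|u\|_p=\gamma\|\Delta v\|_p\le\gamma\|\Delta\|_p\,\sigma(v)\le\eta\sigma(v).$$
Equality forces every row of $\Delta$ to be a multiple of $k(v)$. Hence $\Delta=-\beta b\,k(v)^\top$ with $b=u/\|u\|_p$, which proves uniqueness. By first-order optimality, $\Delta$ minimizes the derivative $\Delta'\mapsto\gamma\langle d^\pi_P,\Delta'v\rangle$ over the ball. So $b$ maximizes $\langle d^\pi_P,b\rangle$ over the unit $L_p$ ball, which gives the formula.

*Complexity.* If $v_0^\pi$ is constant, use $P_0$. Otherwise $f(0)\le-1/C$, and the ellipsoid method gives a feasible $\xi$-optimal $\tilde u$. By (4), $f\le-\nu\|\tilde u-u\|_p^2/4$ at the midpoint of $u$ and $\tilde u$. That midpoint can thus be moved, while staying feasible, so as to gain $\|\tilde u-u\|_p^2/C$ in the objective. Hence $\|\tilde u-u\|_p^2\le C\xi$. As $\|u\|_p$ and $\sigma(v)$ are at least $1/C$, we obtain $b$, $k(v)$, $P$ and the gradient to the required precision. ∎

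### Proof of Theorem 6

If $v_0$ is constant, a nominally optimal policy has value $v_0$ under every kernel. So $\rho^*\ge\langle\mu,v_0\rangle\ge\bar\rho$.

Otherwise, let $u^*=B(v^*)_+$. Lemmas 2 and 3 give $\sigma(v^*-v_0)\le\kappa\sigma(v^*)$. Therefore $\sigma(v^*)>0$, and $k=k(v^*)$ satisfies $\langle k,v_0\rangle\ge(1-\kappa)\sigma(v^*)>0$.

The feasible set of $(C_k)$ contains $v^*$ and is contained in that of (2), so $v^*$ solves $(C_k)$. Take $\lambda,g,\pi$ from Lemma 14, and let $r=\|u^*\|_p=\eta\sigma(v^*)$. Equality in Hölder's inequality gives $g=(u^*/r)^{p-1}$, so $\pi=\pi^*$.

Let $P\in\mathcal P$ and write $v=v^{\pi^*}_P=V^{\pi^*}(u)$, with $\|u\|_p\le\eta\sigma(v)$. Since also $v^*=V^{\pi^*}(u^*)$, inequalities (H1), (H2) and Lemma 3 give
$$2r\langle g,u\rangle\le\|u\|_p^2+r^2-(p-1)\|u-u^*\|_p^2,$$
$$2r\eta\langle k,v\rangle\ge\eta^2\sigma(v)^2+r^2-(q-1)\kappa^2\|u-u^*\|_p^2 .$$
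Subtracting and using Lemma 14(iv),
$$\rho^{\pi^*}_P-\bar\rho=\lambda\big(\eta\langle k,v\rangle-\langle g,u\rangle\big)\ge\frac{\lambda\nu}{2r}\|u-u^*\|_p^2\ge0 .$$
Thus $\rho^{\pi^*}_{\mathcal P}\ge\bar\rho$. ∎

### Proof of Theorem 1

Hardness is given by Theorems 10 and 11. For $p=\infty$, the ball is $(s,a)$-rectangular and robust value iteration applies. For $p=1$ we have $\sigma=\mathrm{sp}/2$, so (1) is a maximum over $S^2$ linear programs. Under $(\star)$, apply Theorems 5, 6 and 8.

It remains to treat $1<p\le2$ when $S$ is bounded by a constant. Put $t_s=\|\pi(\cdot|s)\|_q\le1$. By Hölder's inequality and its equality case, as $P$ ranges over $\mathcal P$, the chain $P^\pi$ ranges over
$$\{P_0^\pi+\mathrm{diag}(t)D:\ D\in\mathbb R^{S\times S},\ D\mathbf 1=0,\ \|D\|_p\le\beta\}.$$
So $\rho^\pi_{\mathcal P}$ depends only on $t$ and on the vectors $c_s=(P_0^\pi(\cdot|s),R^\pi(s))$. It is nonincreasing in $t$. The return is Lipschitz in $(c,t,D)$ with constant $O((1-\gamma)^{-2})$. A grid of mesh $\delta$ on $D$ therefore solves evaluation, for $\delta$ a small multiple of $\epsilon(1-\gamma)^2$.

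For planning, take each state $s$ and each point $(c',t')$ of a $\delta$-grid. Minimize the convex function $\max\{\|c_s-c'\|_\infty,\ t_s-t'\}$ over $\pi(\cdot|s)$, to accuracy $\delta$. One of these candidates matches the optimal policy's $c_s$ within $O(\delta)$ and exceeds its $t_s$ by at most $O(\delta)$. Evaluate all $\delta^{-O(S^2)}$ combinations of candidates and return the best. ∎

## B Proofs from Sec. 5: Kernel-Robust Policy Optimization

### Proof of Theorem 8

*The iterates are well defined.* We show by induction that $\sigma(w_t-v_0)\le\kappa\sigma(w_t)$. This is clear for $t=0$. It implies
$$\langle k(w_t),v_0\rangle\ge\sigma(w_t)-\sigma(w_t-v_0)\ge\frac{1-\kappa}{1+\kappa}\,\sigma(v_0)>0.\tag{5}$$
Lemma 14 then applies, and gives $w_{t+1}=V^*(u)$ with $\|u\|_p\le\eta\sigma(w_{t+1})$. Lemma 3 completes the induction.

*Contraction.* Write $w=w_t$, $k=k(w)$, $v=w_{t+1}$ and $u^*=B(v^*)_+$. Take $u,g$ from Lemma 14, and let $r=\|u\|_p=\eta\langle k,v\rangle$. As $v$ is feasible for (2), we have $\langle\mu,v^*-v\rangle\le0$. Lemma 14(iv) and $g\ge0$ give
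$$\eta\langle k,v^*\rangle\le\langle g,B(v^*)\rangle\le\langle g,u^*\rangle .$$
By (H1) and $\|u^*\|_p\le\eta\sigma(v^*)$,
$$\begin{aligned}(p-1)\|u^*-u\|_p^2&\le\|u^*\|_p^2+r^2-2r\langle g,u^*\rangle\\&\le\eta^2\big[\sigma(v^*)^2-\langle k,v^*\rangle^2+\langle k,v^*-v\rangle^2\big].\end{aligned}$$
Since $2\sigma(w)\langle k,v^*\rangle-\sigma(w)^2\le\langle k,v^*\rangle^2$, (H2) yields $\sigma(v^*)^2-\langle k,v^*\rangle^2\le(q-1)\sigma(v^*-w)^2$. Hence
$$(p-1)\|u^*-u\|_p^2\le\eta^2\big[(q-1)\sigma(v^*-w)^2+\sigma(v^*-v)^2\big].\tag{6}$$
Now $v=V^*(u)$ and $v^*=V^*(u^*)$, so Lemma 3 gives $\|u^*-u\|_p\ge\eta\sigma(v^*-v)/\kappa$. Substituting,
$$\big((p-1)\kappa^{-2}-1\big)\,\sigma(v^*-v)^2\le(q-1)\,\sigma(v^*-w)^2 .$$
This is the stated rate, because $q-1=1/(p-1)$. Combining (6) with $\|v-v^*\|_\infty\le\|u-u^*\|_p/(1-\gamma)$ also gives $\|v-v^*\|_\infty\le C\sigma(w-v^*)$. The only properties of $w$ used were $\sigma(w)>0$ and $\langle k(w),v_0\rangle>0$.

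*Finite precision.* By (5), $v_0$ has slack $1/C$ in $(C_k)$. The vector $k(w)$ can be computed to any precision by bisection on $\omega$. So the ellipsoid method returns a feasible $\xi$-optimal point. By Lemma 15, this point is within $C\sqrt\xi$ of an exact solution.

For $\xi\le1/C$, the lower bound in (5) therefore persists up to a factor $2$ at every step. The computed iterates satisfy
$$\sigma(w_{t+1}-v^*)\le\theta\sigma(w_t-v^*)+C\sqrt\xi.$$
For fixed $p$, $\theta$ is bounded away from $1$ because $S$ is an integer. Thus $\|w_T-v^*\|_\infty\le C(\theta^{T-1}+\sqrt\xi)$.

Finally, Lemma 14(ii) gives
$$\sum_au^*(s,a)^{p-1}\ge\|u^*\|_p^{p-1}(1-\gamma)\mu(s)\ge1/C.$$
The returned policy is thus within $C\|w_T-v^*\|_\infty^{p-1}$ of $\pi^*$. The robust return is $C$-Lipschitz in the policy, so polynomial $T$ and $\log(1/\xi)$ suffice. ∎

### Proof of Theorem 9

Let $k=k(v_0)$ and $c=1-6\kappa$. Take $v,u,\lambda,g,\pi$ from Lemma 14, and set $t=\langle k,v\rangle=\|u\|_p/\eta$. For $P\in\mathcal P(c\beta)$, write $v'=v_P^\pi=V^\pi(u')$ and $z=\sigma(v')$, so that $\|u'\|_p\le c\eta z$. Lemma 3 gives
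$$\sigma(v-v_0)\le\kappa t,\qquad\sigma(v'-v)\le\kappa(t+cz).$$
From $t\le\sigma(v)\le z+\kappa(t+cz)$ we get $t\le z(1+\kappa c)/(1-\kappa)\le(1+3\kappa)z$. Hence $\sigma(v'-v_0)\le\kappa(2t+cz)\le3\kappa z$, and
$$\langle k,v'\rangle\ge\sigma(v_0)-\sigma(v'-v_0)\ge z-2\sigma(v'-v_0)\ge cz .$$
By Lemma 14(iv), $\langle\mu,v'-v\rangle\ge\lambda(\eta cz-\|u'\|_p)\ge0$. Since $v$ is feasible for (2), $\rho^\pi_P\ge\langle\mu,v\rangle\ge\bar\rho$. ∎

## C Proofs from Sec. 6: Hardness

### Proof of Theorem 10

Here $1<q<2$. In this proof, $O(\cdot)$ hides factors polynomial in $S$ that depend only on $p$, and $\|\cdot\|$ is the Euclidean norm.

**Step 1: a subspace problem.** Positive 1-in-3-SAT is NP-complete (Schaefer 1978). For each clause $\{i,j,l\}$, write the equation $x_i+x_j+x_l+x_0=0$. For each variable, including $x_0$, add a copy $x_i'$ and the equation $x_i+x_i'=0$. Let $J$ index the resulting $M$ variables, and let $E$ be the solution space. Then $E\perp\mathbf 1$. Moreover, $E$ contains a $\pm1$ vector if and only if the formula is satisfiable, as one sees by normalizing $x_0=1$.

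The states are $J$ and two further states $s_+,s_-$, on which the vectors of $E$ are set to zero. Let $H$ be the orthogonal projector onto $E$. Put $\alpha=1/(4S-1)$ and $G=I+\alpha H$, and define
$$h(y)=\min_\omega\|(y-\omega\mathbf 1)_J\|_q,\qquad\Gamma=\max_{z\perp\mathbf 1,\ \|z\|=1}h(Gz),\qquad\Gamma_0=(1+\alpha)M^{1/q-1/2}.$$
Comparing norms gives $\Gamma\le\Gamma_0$. If $E$ contains a sign vector $\chi$, then $\chi$ is balanced, and $z=\chi/\sqrt M$ gives $\Gamma=\Gamma_0$.

Conversely, suppose $h(Gz)\ge(1-\delta)\Gamma_0$ for a unit vector $z$. Let
$$y=\frac{Gz}{1+\alpha}=Hz+\frac{z-Hz}{1+\alpha},\qquad\text{so that }\|y\|\le1 .$$
Interpolation gives $\|y_J\|_q\le\|y_J\|_1^{2/q-1}\|y_J\|^{2-2/q}$, and hence $\|y_J\|_1\ge(1-O(\delta))\sqrt M$. Let $\chi$ be a sign vector of $y_J$, extended by zero. Then $\langle y,\chi/\sqrt M\rangle\ge1-O(\delta)$. This gives both $\|y-\chi/\sqrt M\|^2=O(\delta)$ and $1-\|y\|^2=O(\delta)$.

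Since $1-\|y\|^2=(1-(1+\alpha)^{-2})\|z-Hz\|^2$, both $y$ and $\chi$ are within $O(\sqrt\delta)$ of $E$. Each equation of $E$, evaluated at $\chi$, is then an integer of size $O(\sqrt\delta)$. For a suitable inverse polynomial $\delta$, this forces $\chi\in E$. So unsatisfiable formulas have $\Gamma\le(1-\delta)\Gamma_0$.

**Step 2: the RMDP.** Let $e$ equal $\pm1$ at $s_\pm$ and $0$ on $J$. Let $\tau=S^{-c}$ for a large integer $c$ depending on $p$. Use one action and
$$\gamma=\tfrac12,\qquad P_0=\tfrac1S\big(\mathbf 1\mathbf 1^\top+\tfrac12H\big),\qquad R=e,\qquad\mu=\tfrac1S\mathbf 1+\tau e,\qquad\beta=\tau(2S)^{1/p}.$$
All entries of $P_0$ are at least $1/(2S)\ge\beta$, so the ball is valid. The nominal value is $e$, the nominal return is $2\tau$, and $d_{P_0}=\frac2S\mathbf 1+\tau e$. On $\mathbf 1^\perp$ we have $(I-\gamma P_0)^{-1}=G$.

Write $u=\tau(m\mathbf 1+x)$ with $x\perp\mathbf 1$, and let $|\cdot|_p=S^{-1/p}\|\cdot\|_p$. By (1), $\rho_{\mathcal P}=2\tau(1-\Phi^*)$, where $\Phi^*$ is the maximum of
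$$\Phi=m+\tfrac\tau2\langle e,x\rangle\quad\text{subject to}\quad|m\mathbf 1+x|_p\le2^{-1/q}\sigma(e-\tau Gx).\tag{7}$$

**Step 3: expansion.** As $p>2$, the left side of the constraint is at least $(m^2+\|x\|^2/S)^{1/2}$. The right side is at most $1+O(\tau\|x\|)$. Feasible points thus have $m^2+\|x\|^2/S\le4$, and therefore
$$|m\mathbf 1+x|_p-m\ge\|x\|^2/(4S).\tag{8}$$

For small $y$,
$$\sigma(e-y)^q=\min_\omega\Big[|1-y(s_+)+\omega|^q+|1+y(s_-)-\omega|^q+\sum_{i\in J}|y_i-\omega|^q\Big].$$
The first two terms together, and the sum over $J$, are convex functions of $\omega$ with minimizers in $[-\|y\|_\infty,\|y\|_\infty]$. So we may restrict $\omega$ to this interval. There, the first two terms equal $2-q\langle e,y\rangle+O(\|y\|^2)$. Taking the $q$-th root,
$$2^{-1/q}\sigma(e-y)=1-\tfrac12\langle e,y\rangle+\frac{h(y)^q}{2q}+O(\|y\|^2).$$
We have $\langle e,Gx\rangle=\langle e,x\rangle$. For $\|x\|=O(1)$, the constraint in (7) thus reads
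$$\Phi-1\le\frac{\tau^qh(Gx)^q}{2q}-\big(|m\mathbf 1+x|_p-m\big)+O(\tau^2\|x\|^2).\tag{9}$$

Let $\vartheta=\tau^{q/(2-q)}\le\tau$, so that $\tau^q\vartheta^q=\vartheta^2$. The point $(m,x)=(1,0)$ is feasible, so $\Phi^*\ge1$. By (8) and (9), an optimal point has $\|x\|=O(\vartheta)$, and then $m=1+O(\vartheta)$. In this range, Taylor's theorem gives
$$|m\mathbf 1+x|_p-m=\frac{p-1}{2S}\|x\|^2+O(\vartheta^3).$$
Substituting $x=\vartheta z$ in (9) gives $\Phi^*\le1+\vartheta^2(\Psi+O(\tau))$, where
$$\Psi=\max_{z\perp\mathbf 1}\Big[\frac{h(Gz)^q}{2q}-\frac{p-1}{2S}\|z\|^2\Big]=c_p\,(S\Gamma^2)^{q/(2-q)}.$$
The last equality, with a constant $c_p>0$, follows by optimizing over $\|z\|$.

For the reverse bound, take a maximizer $z$, which has $\|z\|=O(1)$. Set $x=\vartheta z$ and choose $m$ so that $\Phi=1+\vartheta^2(\Psi-K\tau)$. For a large enough polynomial $K$, this point satisfies (9). Therefore
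$$\rho_{\mathcal P}=-2\tau\vartheta^2\Big(c_p(S\Gamma^2)^{q/(2-q)}+O(\tau)\Big).$$
For large $c$, Step 1 separates satisfiable from unsatisfiable formulas by an inverse polynomial gap, around a computable threshold.

All data except $\beta$ are rational and computable in polynomial time. Rescaling $\Delta$ shows that $\rho_{\mathcal P}$ is $O(1)$-Lipschitz in $\beta$, so $\beta$ can be rounded.

**Step 4: gradients.** Add two actions with the same nominal transitions and with rewards $0$ and $1$. Let $\pi$ always play the original action. Its robust return is unchanged.

A worst kernel does not perturb the new actions. Otherwise, removing those perturbations would give a minimizer in the relative interior of the ball. This is impossible, because the derivative $\Delta'\mapsto\gamma\langle d^\pi_P,\Delta'v_P^\pi\rangle$ is nonzero: $v^\pi_P$ is nonconstant by Lemma 3.

Hence the gradient entries of the two new actions at $s$ differ by $d^\pi_P(s)$. Summing these differences against $e$ gives $\rho^\pi_{\mathcal P}$. This identity is linear, so it holds for every robust policy gradient. ∎

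### Proof of Theorem 11

**Step 1: the RMDP.** We reduce from Max-Cut (Garey, Johnson, and Stockmeyer 1976). Take a graph on $n$ vertices and add $n$ isolated vertices. Let $N=2n$, and let $L$ be the Laplacian. Put $\zeta_i=1$ on the original vertices and $\zeta_i=-1$ on the new ones.

The states are $\top$ and $x_i,y_i,z_i,o_i$ for $i\in\mathbb Z_N$. The actions are $a=\pm1$. Define a kernel $T$ as follows.

- From $x_i$, move to $o_i$ with probability $1/2$, and to each $y_l$ with probability $(1-aL_{il}/N)/(2N)$.
- From $y_l$, move to each $o_i$ with probability $(1+a\zeta_i)/N$.
- From $z_i$, move to $o_i$ if $a=1$ and to $o_{i+1}$ if $a=-1$.
- The states $o_i$ and $\top$ are absorbing.

Let $w$ equal $36N$ on the $o_i$, $12N$ on the $z_i$, and $1$ elsewhere, so that $\|w\|_1\le50N^2$. Set
$$\gamma=\tfrac12,\qquad\mu=w/\|w\|_1,\qquad P_0(\cdot|s,a)=\tfrac12T(\cdot|s,a)+\tfrac12\mu,\qquad\beta=1/(50N^2).$$
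All entries of $P_0$ are at least $\beta/2$, so the ball is valid. Let $v$ equal $1$ at $\top$, $0$ on the $x_i$, and $1/2$ elsewhere. Set $R(s,a)=v(s)-\gamma\langle P_0(\cdot|s,a),v\rangle$. Every policy then has nominal value $v$.

**Step 2: the penalty.** Let $G=(I-T^\pi/4)^{-1}$, whose entries lie in $[0,4/3]$, and let $\ell=G^\top w$. Then $d^\pi_{P_0}(s)=c_0\ell(s)$ with $c_0=3/(2\|w\|_1)$. Up to an additive constant, $V^\pi(u)=v-Gu^\pi$, where $u^\pi$ is the $\pi$-average of $u$.

Put $b=\beta/4$. The feasible set of (1) is the union, over pairs of states $(s',s'')$, of the sets
$$\|u\|_1+b\sum_{s,a}\pi(a|s)\big(G_{s's}-G_{s''s}\big)u(s,a)\le b\,\big(v(s')-v(s'')\big).$$
On each nonempty one, the objective is maximized using a single coordinate of $u$. Hence $\rho^\pi_{\mathcal P}=\langle\mu,v\rangle-c_0bF(\pi)$, where
$$F(\pi)=\max_{s,a,s',s''}\frac{(v(s')-v(s''))\,\pi(a|s)\,\ell(s)}{1+b\,\pi(a|s)(G_{s's}-G_{s''s})}.$$

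All denominators lie in $[0.9,1.1]$. Each $o_i$ has $\ell(o_i)\ge48N$, and so has an action with $\pi(a|o_i)\ell(o_i)\ge24N$. Every other state has $\ell\le12N$. Also, $v(s')-v(s'')\le1/2$ unless $s'=\top$ and $s''=x_j$. So the maximum is attained at some $s=o_i$, $s'=\top$ and $s''=x_j$. There $G_{\top o_i}=0$, and
$$G_{x_jo_i}=\tfrac16\mathbb 1\{i=j\}+\tfrac1{12}\sum_lT^\pi(y_l|x_j)\,T^\pi(o_i|y_l).$$
The sum is at most $1/N$, so the best choice is $j=i$. Let $g_i=G_{x_io_i}$ and $t_i=\max_a\pi(a|o_i)\ge1/2$. Then
$$F(\pi)=\max_i\frac{\ell(o_i)}{1/t_i-bg_i}\ \ge\ \frac{\Lambda}{2N-b\sum_ig_i},\qquad\Lambda=\sum_i\ell(o_i).\tag{10}$$

**Step 3: balancing.** We have $\sum_l\ell(y_l)=9N/8$ and
$$\ell(o_i)=48N+\tfrac16+\tfrac13\sum_l\ell(y_l)T^\pi(o_i|y_l)+4N\big(\pi(1|z_i)+\pi(-1|z_{i-1})\big).$$
So $\Lambda=52N^2+13N/24$ for every policy.

Fix the policy on the $x_i$ and $y_l$, which fixes the $g_i$. We claim that equality in (10) can be attained. Play uniformly at the $o_i$. It remains to make each $\ell(o_i)$ equal to its target
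$$\frac{\Lambda(2-bg_i)}{2N-b\sum_jg_j},$$
which is within $1$ of $\Lambda/N$. Uniform play at the $z_i$ gives $\ell(o_i)\in[52N,52N+1]$. The required corrections $c_1,\dots,c_N$ thus satisfy $|c_i|\le2$ and sum to zero. They are realized by
$$\pi(1|z_i)=\tfrac12+\frac{c_1+\dots+c_i}{4N}\in[0,1].$$

**Step 4: the cut.** Let $\phi_i,\psi_l\in[-1,1]$ be the mean actions at $x_i$ and $y_l$. Using $L\mathbf 1=0$, $\sum_i\zeta_i=0$ and $\zeta_iL_{il}=L_{il}$,
$$\sum_ig_i=\frac N6+\frac1{24N^2}\sum_{i,l}\Big(1-\frac{\phi_iL_{il}}N\Big)(1+\psi_l\zeta_i)=\frac N6+\frac1{24}-\frac{\phi^\top L\psi}{24N^3}.$$
As $L$ is positive semidefinite, $\phi^\top L\psi\le\max\{\phi^\top L\phi,\psi^\top L\psi\}$. By convexity, its maximum is attained at a common sign vector. It equals $4\mathrm{MC}$, where $\mathrm{MC}$ is the size of a maximum cut. Therefore
$$\rho^*=\langle\mu,v\rangle-\frac{c_0b\Lambda}{2N-b\big(\frac N6+\frac1{24}-\frac{\mathrm{MC}}{6N^3}\big)}.$$
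Consecutive values of $\mathrm{MC}$ change $\rho^*$ by $\Theta(N^{-9})$. So an approximation of $\rho^*$ determines $\mathrm{MC}$. A near-optimal policy does too, since $F(\pi)$ is computable in polynomial time. ∎

### Proof of Theorem 12

We reduce from Minimum Bisection (Garey, Johnson, and Stockmeyer 1976). Given a graph on $n$ vertices, it asks whether some set of $n/2$ vertices has cut at most $K$. We may assume that $n$ is large and $K\le n^2$.

The states are the vertices, a start state $s_0$, and an absorbing state $\top$. The reward is $1$ at $\top$ and $0$ elsewhere. Nominally, $s_0$ moves to $\top$. A vertex moves to $\top$ with probability $c$, moves to each neighbor with probability $\varepsilon$, and otherwise stays put.

The return from $s_0$ is zero if and only if some set $Z=\{s_0\}\cup W$, with $W$ a set of vertices, is closed. By convexity, the cheapest way to close $Z$ spreads each row's outgoing mass evenly over $Z$. Let $m=|W|$, and let $n_i$ count the neighbors of $i$ outside $W$. The least value of $\|\Delta\|_p^p$ is then
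$$\mathrm{cost}(W)=1+mc^p+\varepsilon^p\mathrm{cut}(W)+(1+m)^{1-p}\Big(1+\sum_{i\in W}(c+\varepsilon n_i)^p\Big).$$

Put $t=c^p$, $y=1+m$ and $\varphi(m)=1+tm+y^{1-p}(1+tm)$. Then
$$\varphi'=t-(p-1)(1-t)y^{-p}+(2-p)ty^{1-p},$$
$$\varphi''=(p-1)y^{-p-1}\big(p(1-t)-(2-p)ty\big).$$
Choose $t$ so that $\varphi'(n/2)=0$. This linear equation gives $t=\Theta(n^{-p})$. Since $p>1$, we have $ty\to0$, so $\varphi''=\Omega(n^{-3})$ on $[0,n]$. Thus $\varphi(m)\ge\varphi(n/2)+\Omega(n^{-3})$ for integers $m\ne n/2$.

Expanding in $\varepsilon$,
$$\mathrm{cost}(W)=\varphi(m)+a_m\mathrm{cut}(W)\pm\mathrm{poly}(n)\,\varepsilon^2,\qquad a_m=\varepsilon^p+pc^{p-1}(1+m)^{1-p}\varepsilon .$$
Take $\varepsilon$ to be a small inverse polynomial, and set $\beta^p=\varphi(n/2)+a_{n/2}(K+\frac12)$. In a yes-instance, some $W$ has cost below $\beta^p$. In a no-instance, every $W$ has cost above $\beta^p$. Both margins are inverse polynomial, so $c$ and $\beta$ can be rounded to rationals.

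In a yes-instance, the robust return from $s_0$ is zero. In a no-instance, take any kernel in the truncated ball and a small inverse polynomial $\delta$. Let $Z$ be the set of states reachable from $s_0$ through transitions of probability at least $\delta$. If $\top\notin Z$, then $Z$ could be closed at extra cost $\mathrm{poly}(n)\,\delta$, contradicting the margin. So the return is at least $r=(\delta/2)^{n+1}$.

Finally, give $\mu$ weight $1-r/10$ on $s_0$ and spread the rest uniformly. This makes $\mu>0$ and changes returns by at most $r/5$. Since $\log(1/r)$ is polynomial, the theorem follows. ∎

## D Helper Results

**Lemma 13.** *Let $1<p\le2$. For all $x,y$,*
$$\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\ge\|x\|_p^2+(p-1)\|y\|_p^2,$$
$$\tfrac12\big(\sigma(x+y)^2+\sigma(x-y)^2\big)\le\sigma(x)^2+(q-1)\sigma(y)^2 .$$
*Suppose $\|g\|_q=1$, $\langle g,u\rangle=\|u\|_p>0$ and $\sigma(w)>0$. Then for all $u'$ and $v$,*
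$$2\|u\|_p\langle g,u'\rangle\le\|u'\|_p^2+\|u\|_p^2-(p-1)\|u'-u\|_p^2,\tag{H1}$$
$$2\sigma(w)\langle k(w),v\rangle\ge\sigma(v)^2+\sigma(w)^2-(q-1)\sigma(v-w)^2.\tag{H2}$$

*Proof.* The first inequality, and its reverse with $q$ in place of $p$, are in Ball, Carlen, and Lieb (1994). Apply the reverse inequality after shifting $x$ and $y$ by their optimal constants. This gives the second inequality.

The same two results say that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex and $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth, each in its own norm. The first statement is (H1).

For (H2), shift $w$ so that $\|w\|_q=\sigma(w)$. Then $k(w)$ is the gradient of $\|\cdot\|_q$ at $w$. Next shift $v$ so that $\|v-w\|_q=\sigma(v-w)$. Apply smoothness, and use $\sigma(v)\le\|v\|_q$. ∎

**Lemma 14.** *Let $p\in[1,\infty]$ and $k\in\mathcal K$ with $\langle k,v_0\rangle>0$. Then $(C_k)$ has a solution. For any solution $v$, with $u=B(v)_+$, there are $0<\lambda\le1/(1-\gamma)$, $g\ge0$ and a policy $\pi(a|s)\propto g(s,a)$ such that:*

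*(i) $\|g\|_q=1$ and $\langle g,u\rangle=\|u\|_p=\eta\langle k,v\rangle>0$.*

*(ii) $\lambda\sum_ag(s,a)\ge\mu(s)$ for every $s$.*

*(iii) $v=V^\pi(u)=V^*(u)$.*

*(iv) For every $v'$, $\langle\mu,v'-v\rangle=\lambda\big(\eta\langle k,v'\rangle-\langle g,B(v')\rangle\big)$. If $v'=V^\pi(u')$, then $\langle g,B(v')\rangle=\langle g,u'\rangle$.*

*Proof.* Feasible points are feasible for (2), and hence bounded below. As $\mu>0$ and $v_0$ is feasible, a solution exists. In fact $v_0$ is strictly feasible, so the optimum is below $\langle\mu,v_0\rangle$. Since $u=0$ would imply $v\ge v_0$, we have $u\ne0$.

Recall that $\|x_+\|_p=\max\{\langle g,x\rangle:g\ge0,\ \|g\|_q\le1\}$. By Slater's condition, there are a maximizer $g$ for $x=B(v)$ and a multiplier $\lambda\ge0$ such that the affine function
$$v'\mapsto\langle\mu,v'\rangle+\lambda\big(\langle g,B(v')\rangle-\eta\langle k,v'\rangle\big)\tag{11}$$
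is constant. As $\mu\ne0$, we have $\lambda>0$, so the constraint is tight. The chain
$$\|u\|_p=\langle g,B(v)\rangle\le\langle g,u\rangle\le\|g\|_q\|u\|_p$$
proves (i). It also shows that $B(v)=u$ on the support of $g$.

The coefficient of $v'(s)$ in (11) vanishes, that is,
$$\lambda\sum_ag(s,a)=\mu(s)+\lambda\Big(\gamma\sum_{s',a'}P_0(s|s',a')g(s',a')-\eta k(s)\Big).$$
Validity gives $P_0(s|s',a')\ge\beta k(s)_+$, and we have $\|g\|_1\ge1$. So the bracket is nonnegative. This proves (ii) and shows that $\pi$ is well defined. Summing over $s$ gives $\lambda\|g\|_1=1/(1-\gamma)$, which bounds $\lambda$.

The function $B(v)-u$ is nonpositive and vanishes on the support of $\pi$, which proves (iii). Comparing (11) at $v'$ and at $v$ gives the first part of (iv). The second part holds because $B(v')-u'$ has $\pi$-average zero in each state. ∎

**Lemma 15.** *Assume $(\star)$, and let $k,v$ be as in Lemma 14. If $\tilde v$ is feasible and $\xi$-optimal for $(C_k)$, with $\xi\le1$, then $\|\tilde v-v\|_\infty\le C\sqrt\xi$.*

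*Proof.* Write $B(\tilde v)=\tilde u-n$, with $\tilde u=B(\tilde v)_+$ and $n\ge0$. By Lemma 14(iv),
$$\big(\eta\langle k,\tilde v\rangle-\langle g,\tilde u\rangle\big)+\langle g,n\rangle\le\xi/\lambda .$$
Both terms are nonnegative, the first by feasibility. So each is at most $\xi/\lambda$.

By Lemma 14(ii), $\lambda\ge1/C$, and the $\pi$-average of $n$ is at most $\xi/\min\mu$ in each state. Since $\tilde v=V^\pi(\tilde u-n)$, we get $\|\tilde v-V^\pi(\tilde u)\|_\infty\le C\xi$.

Let $r=\|u\|_p$. By (H1), the bound on the first term, and Lemma 3,
$$\begin{aligned}(p-1)\|\tilde u-u\|_p^2&\le\|\tilde u\|_p^2+r^2-2r\langle g,\tilde u\rangle\\&\le\eta^2\langle k,\tilde v-v\rangle^2+2r\xi/\lambda\\&\le\big(\kappa\|\tilde u-u\|_p+C\xi\big)^2+C\xi .\end{aligned}$$
Condition $(\star)$ gives $\kappa^2<(p-1)/2$, so $\|\tilde u-u\|_p\le C\sqrt\xi$. The claim follows because $v=V^\pi(u)$. ∎
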